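\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\pen}{pen}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf The Optimal Error Exponent and the Exact Second-Order Term\\[2pt]
in Universal Outlying Sequence Detection\\[4pt] for Continuous Observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The problem of locating one outlier among $M$ sequences of $n$ real observations is considered. The typical distribution $\pi$ is known and continuous, and the outlier distribution $\mu$ is unknown. Bu, Zou, Liang and Veeravalli gave a lower bound on the error exponent of a KL divergence based test, assuming that $d\mu/d\pi$ is bounded away from zero and infinity. Their test is shown here to have exponent exactly $2B(\pi,\mu)$, twice the Bhattacharyya distance, for every $\mu$. This is optimal even when $\mu$ is known. The next term of the log error probability is then determined. Over any class of outlier distributions with bounded density ratio, its minimax value is a R\'enyi radius of order two, up to $O(\log n)$. Over a Sobolev class with smoothness $s>0$ and squared radius $L$, it equals $(c_s+o(1))(nL)^{1/(2s+1)}$ with an explicit constant $c_s$. A single penalized KL divergence based test attains this constant for all $s$ and $L$, and attains the optimal exponent for every $\mu$.
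\end{abstract}

\section{Introduction}

We are given $M$ independent sequences, each made of $n$ independent and identically distributed (i.i.d.) real observations. All but one follow a known continuous distribution $\pi$. The remaining sequence follows an unknown distribution $\mu$, and we must say which one it is. We ask how much the error probability has to grow because $\mu$ is unknown.

Such searches arise, for example, when a radio looks for the one free channel among several occupied ones, or when one sensor in a network observes an unusual event. See \cite{Lai,Li} for these and other applications.

On a finite alphabet, Li, Nitinawarat and Veeravalli \cite{Li} showed that the generalized likelihood test with known $\pi$ has error exponent $2B(\pi,\mu)$, as does the test that knows $\mu$. Later finite-alphabet work treats a rejection option \cite{ZWH} and growing numbers of sequences \cite{Geiger}.

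For continuous observations, Bu, Zou, Liang and Veeravalli \cite{Bu} ranked the sequences by the Kullback--Leibler (KL) divergence estimator of \cite{WKV}. Their main result \cite[Theorem 3]{Bu} is that, if $0<K_1\le d\mu/d\pi\le K_2$, the exponent is at least
\begin{equation}\label{old}
\frac1{32}\Big(\frac{K_1}{K_1+K_2}\Big)^2D^2(\mu\|\pi).
\end{equation}
Tests based on the maximum mean discrepancy (MMD), which also apply when $\pi$ is unknown, have guaranteed exponents proportional to $\mathrm{MMD}^4$ \cite{Zou,ZZ1,ZZ2}. For deciding whether outliers are present, the test of \cite{WLP} attains the known-distribution exponent if it is told the Chernoff distance. In goodness-of-fit testing, large deviation optimality on continuous alphabets has been studied through refining partitions \cite{Tus}, spacings \cite{ZJ} and a robust KL divergence \cite{YC}.

Our first result is in the spirit of these last three papers. We show that the test of \cite{Bu}, unchanged, has the optimal exponent $2B(\pi,\mu)$ for every $\mu$, with no condition on the density ratio.

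The cost of not knowing $\mu$ is therefore invisible in the exponent, as also happens in parametric testing \cite{BK}. Our main contribution is to find this cost under the competitive minimax criterion of Feder and Merhav \cite{FM}. We first identify it with a R\'enyi radius. For Sobolev classes $\cF_s(L)$ with bounded density ratio, defined in Section~\ref{sec:perf}, we then prove that the error probability $e$ satisfies
\begin{equation}\label{main}
\inf_\delta\sup_{\mu\in\cF_s(L)}\big\{\log e(\delta,\pi,\mu)+2nB(\pi,\mu)\big\}=(c_s+o(1))\,(nL)^{\frac1{2s+1}}
\end{equation}
for all $s,L>0$. Here, writing $\varpi=3.14159\ldots$ for the circle constant,
\begin{equation}\label{const}
c_s=(2s+1)\Big(\frac{a_s}{2\varpi s}\Big)^{\frac{2s}{2s+1}},\qquad a_s=\int_0^1\log\cosh(s\log x)\,dx .
\end{equation}
One explicit test attains \eqref{main} without knowing any parameter of the class. To our knowledge, neither the order nor the constant in \eqref{main} has appeared in the literature on this problem.

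Section~\ref{sec:model} sets up the model. Section~\ref{sec:KL} finds the exponent of the KL divergence based test. Section~\ref{sec:PKL} introduces the penalized test and states the second-order results. Section~\ref{sec:disc} gives examples. The proofs are in the appendix.

\section{Problem Model}\label{sec:model}

Logarithms are natural. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $|\cdot|$ for the Euclidean norm, and $\phi$ and $\phi_N$ for the standard normal densities on $\R$ and $\R^N$.

Fix $M\ge2$, a Borel distribution $\pi$ on $\R$ without atoms, and an arbitrary Borel distribution $\mu$. Under $\PP_i$ the sequences $Y^{(1)},\dots,Y^{(M)}\in\R^n$ are independent, $Y^{(i)}\sim\mu^{\otimes n}$, and the others have law $\pi^{\otimes n}$. A test $\delta$, which may be randomized, returns an index. It is \emph{universal} if it does not depend on $\mu$. Its error probability and exponent are
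\[
e(\delta,\pi,\mu)=\max_i\PP_i\{\delta\ne i\},\qquad
\alpha(\delta,\pi,\mu)=\lim_{n\to\infty}-\frac1n\log e(\delta,\pi,\mu).
\]
For a statistic of one sequence, $\E_\pi$ and $\E_\mu$ denote expectation under $\pi^{\otimes n}$ and $\mu^{\otimes n}$.

Let $f$ be the $\pi$-density of the absolutely continuous part of $\mu$, and put
\[
\rho=\int\sqrt f\,d\pi,\qquad B(\pi,\mu)=-\log\rho\in[0,\infty].
\]
When $\rho>0$, let $\nu=\nu_\mu=\sqrt f/\rho$. This is the $\pi$-density of the normalized geometric mean of $\mu$ and $\pi$. In this case the \emph{excess} of a test is
\[
r_n(\delta,\mu)=\log e(\delta,\pi,\mu)+2nB(\pi,\mu).
\]
Our results on the excess use the condition of \cite{Bu}:
\begin{equation}\label{bdd}
\mu\ll\pi\quad\text{and}\quad 0<K_1\le f\le K_2 .
\end{equation}
We take $K_1<1<K_2$ and set $\kappa_n=2+\frac n2\log(K_2/K_1)$. Our results on exponents do not need \eqref{bdd}.

The distribution function of $\pi$ is one-to-one outside its intervals of constancy. These form a $\pi$-null set, which is mapped to a countable set. Applying this function to the observations thus preserves $B$, and loses no information if $\mu\ll\pi$. From Section~\ref{sec:est} on we assume that this has been done, so that \emph{$\pi$ is uniform on $[0,1]$}.

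\section{KL divergence based test}\label{sec:KL}

We begin with the benchmark in which $\mu$ is known. We then bound two exponential moments of the divergence estimator and deduce the exponent of the test.

\subsection{Optimal test with $\pi$ and $\mu$ known}

For $\mu\ll\pi$, the maximum likelihood test $\delta_{\mathrm{ML}}$ picks the sequence with the largest value of $f^{\otimes n}(y)=\prod_lf(y_l)$. Its exponent is known to be $2B(\pi,\mu)$ \cite{Li,Bu}. We need the following form of that fact.

\begin{theorem}\label{thm:ML}
For every $\mu$ and every sequence of tests,
\[
\limsup_{n\to\infty}-\frac1n\log e(\delta,\pi,\mu)\le2B(\pi,\mu).
\]
Under \eqref{bdd}, $-\log\kappa_n\le r_n(\delta_{\mathrm{ML}},\mu)\le\log(M-1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:1}.\end{proof}

Hence, under \eqref{bdd}, the excess of $\delta$ equals $\log[e(\delta,\pi,\mu)/e(\delta_{\mathrm{ML}},\pi,\mu)]$ up to $O(\log n)$.

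\subsection{KL divergence estimator}\label{sec:est}

Take an integer $1\le\ell_n\le n$ and let $T_n=\lfloor n/\ell_n\rfloor$. Cutting the line at the order statistics $Y_{(\ell_n)},Y_{(2\ell_n)},\dots,Y_{((T_n-1)\ell_n)}$ of a sequence $Y$ gives intervals $I_1,\dots,I_{T_n}$. Put $n_t=\ell_n$ for $t<T_n$ and $n_{T_n}=n-(T_n-1)\ell_n$. The estimator of \cite{WKV,Bu} is
\[
\hat D_n(Y\|\pi)=\sum_{t=1}^{T_n}\frac{n_t}n\log\frac{n_t/n}{\pi(I_t)},
\]
with value $+\infty$ if some $\pi(I_t)=0$. The reduction to uniform $\pi$ does not change it.

\begin{theorem}\label{thm:est}
For each $\beta\in(0,1)$ there is a constant $C_\beta$ with $\log\E_\pi e^{\beta n\hat D_n}\le C_\beta T_n$. If $T_n\to\infty$, then for every $\mu$,
\[
\limsup_{n\to\infty}\frac1n\log\E_\mu e^{-n\hat D_n}\le-2B(\pi,\mu).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:2}.\end{proof}

\begin{remark}
The analysis in \cite{Bu} bounds deviations of $\hat D_n$ in both directions. Overestimating the divergence of the outlier never causes an error, so Theorem~\ref{thm:est} leaves it uncontrolled. In particular $D(\mu\|\pi)=\infty$ is allowed.
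\end{remark}

\subsection{Test and performance}

The test of \cite{Bu} is $\delta_{\mathrm{KL}}=\argmax_i\hat D_n(Y^{(i)}\|\pi)$. Here and below, ties are broken arbitrarily.

\begin{theorem}\label{thm:KL}
If $T_n,\ell_n\to\infty$, then $\alpha(\delta_{\mathrm{KL}},\pi,\mu)=2B(\pi,\mu)$ for every $\mu$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:3}.\end{proof}

\section{Penalized KL divergence based test}\label{sec:PKL}

By Theorem~\ref{thm:KL}, a universal test can have excess $o(n)$. This section determines how small the excess can be.

\subsection{Introduction to the R\'enyi radius}

The R\'enyi divergence of order two between densities is $D_2(P\|Q)=\log\int P^2/Q$. For a class $\cF$ of outlier distributions, let
\[
R_n(\cF)=\inf_Q\sup_{\mu\in\cF}D_2(\nu_\mu^{\otimes n}\|Q),
\]
where $Q$ ranges over probability densities on $[0,1]^n$. This is the radius of the family of geometric means.

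\begin{theorem}\label{thm:rad}
For every $n$ and every nonempty class $\cF$ whose members satisfy \eqref{bdd},
\[
R_n(\cF)-\log\kappa_n\le\inf_\delta\sup_{\mu\in\cF}r_n(\delta,\mu)\le R_n(\cF)+\log(M-1).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:4}.\end{proof}

Theorem~\ref{thm:rad} is a testing counterpart of Sundaresan's characterization of the redundancy of guessing \cite{Sun}, which builds on Ar{\i}kan's inequality \cite{Ari}. The equality of R\'enyi radius and capacity that enters its proof is known in general \cite{Nak}. For i.i.d.\ sources on a finite alphabet, the radius grows logarithmically and was evaluated in \cite{YAV}. We have to evaluate it for an infinite-dimensional family.

\subsection{Penalized KL divergence estimator}

Let $n\ge3$ and $\Lambda=\log n$. Divide $[0,1]$ into $N$ equal bins $A_1,\dots,A_N$, and let $x_i$ count the observations of a sequence in $A_i$. The histogram estimate of the KL divergence is
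\[
\tilde D_N=\sum_i\frac{x_i}n\log\frac{Nx_i}n .
\]
Draw independent uniform variables $U_i\in(0,1)$ and put $W_i=2\sqrt{x_i+U_i}$. Under $\pi$, the vector $W$ has density
\[
p_0(w)=\frac{n!}{N^n}\prod_i\frac{w_i}{2\,x_i!},\qquad x_i=\lfloor w_i^2/4\rfloor,
\]
on the set where all $w_i>0$ and $\sum_ix_i=n$. For large counts, Stirling's formula shows that $-\log p_0(W)$ is approximately $n\tilde D_N$ plus a constant. We subtract from it a penalty for the roughness of $W$.

Let $\varphi_0=1$ and $\varphi_j(y)=\sqrt2\cos(\varpi jy)$ for $j\ge1$. The vectors
\[
\chi_j=N^{-1/2}\big(\varphi_j(\tfrac{i-1/2}N)\big)_{i=1}^N,\qquad0\le j<N,
\]
form the orthonormal discrete cosine basis of $\R^N$. Write $\hat w_j=\langle w,\chi_j\rangle$. For an integer $k\ge1$ and a real $\sigma>0$, set
\[
u_j=\begin{cases}1/n,&j\le\Lambda,\\ \min\{1,(j/k)^{2\sigma}\},&j>\Lambda,\end{cases}
\qquad b_j=\frac{2u_j}{1+u_j},\qquad |w|_b^2=\sum_{j<N}b_j\hat w_j^2,
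\]
and
\[
\pen(w)=\min_{t\in\R^N}\Big\{\tfrac12|w-t|_b^2+\Lambda\|t\|_1\Big\},\qquad Z=\prod_{j<N}\sqrt{2\varpi/b_j}.
\]
The penalized score is defined by
\[
\log S_{N,k,\sigma}=-\log p_0(W)-\pen(W)-\log Z .
\]
Roughness penalties on a root density go back to Good and Gaskins \cite{GG}, and dithered root counts are used in \cite{BCLZ}. The minimization over $t$ is Huber's device \cite{Hub}. It limits the effect of the rare bins whose counts fall outside the range of the normal approximation.

\subsection{Test and performance}\label{sec:perf}

For each sequence, using independent dithers, compute
\begin{equation}\label{score}
S=\sum_{N=1}^n(n+1)^{-N}e^{n\tilde D_N}+\sum_{1\le k\le N\le n}\ \sum_{l=1}^{n^2}S_{N,k,l/n},
\end{equation}
and let $\delta_{\mathrm{PKL}}=\argmax_iS(Y^{(i)})$. This test depends only on $n$ and $\pi$. It requires at most $n^4$ convex quadratic programs per sequence.

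We measure smoothness through the root of the geometric mean. Let
\[
g=2\sqrt{\nu_\mu},\qquad\theta_j=\int_0^1g\varphi_j,\qquad J_s(\mu)=\sum_{j\ge1}(\varpi j)^{2s}\theta_j^2 .
\]
For example, $J_1(\mu)=\int(\nu')^2/\nu=\frac14\int((\log f)')^2\nu$ is the Fisher information of $\nu$. Define
\[
\cF_s(L)=\{\mu:\ \eqref{bdd}\text{ holds and }J_s(\mu)\le L\}.
\]
Call $\mu_0$ an \emph{interior point} if $J_s(\mu_0)<L$ and its density $f_0$ is continuous with $K_1<f_0<K_2$ on $[0,1]$. Let $\cF_s(L;\mu_0,\gamma)$ consist of those $\mu\in\cF_s(L)$ with $\|f-f_0\|_\infty\le\gamma$.

\begin{theorem}\label{thm:ach}
The test $\delta_{\mathrm{PKL}}$ has the following properties.

(a) For every $\mu$, $\alpha(\delta_{\mathrm{PKL}},\pi,\mu)=2B(\pi,\mu)$.

(b) For all $s,L>0$ and $0<K_1<1<K_2$, with $c_s$ as in \eqref{const},
\[
\limsup_{n\to\infty}\ n^{-\frac1{2s+1}}\sup_{\mu\in\cF_s(L)}r_n(\delta_{\mathrm{PKL}},\mu)\le c_sL^{\frac1{2s+1}}.
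\]

(c) For every interior point $\mu_0$ of such a class,
\[
\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\ n^{-\frac1{2s+1}}\sup_{\mu\in\cF_s(L;\mu_0,\gamma)}r_n(\delta_{\mathrm{PKL}},\mu)\le c_s\big(L-J_s(\mu_0)\big)^{\frac1{2s+1}}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:5}.\end{proof}

No test does better, even if it knows the class and the neighborhood.

\begin{theorem}\label{thm:con}
For all $s,L,\gamma>0$ and every interior point $\mu_0$ of $\cF_s(L)$,
\[
\liminf_{n\to\infty}\ n^{-\frac1{2s+1}}\inf_\delta\sup_{\mu\in\cF_s(L;\mu_0,\gamma)}r_n(\delta,\mu)\ge c_s\big(L-J_s(\mu_0)\big)^{\frac1{2s+1}}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:6}.\end{proof}

Since $\pi$ is an interior point and $J_s(\pi)=0$, Theorems~\ref{thm:ach} and~\ref{thm:con} prove \eqref{main}.

\begin{remark}
Both proofs compare the root counts with a Gaussian vector, with an error of $o(n^{1/(2s+1)})$ in the logarithm. The resulting Gaussian optimization is of the kind that arises in error exponents for parallel Gaussian channels \cite[Chapter 7]{Gal}. The use of a Gaussian prior concentrated just inside an ellipsoid follows Pinsker \cite{Pin}. Asymptotic equivalence in total variation, as in \cite{BCLZ}, does not suffice here, because the relevant events have probabilities as small as $\exp(-cn^{1/(2s+1)})$. The direct comparison also covers $s\le1/2$.
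\end{remark}

\section{Examples and Discussion}\label{sec:disc}

The simulations in \cite{Bu} use $\pi=\mathcal N(0,1)$ and $\mu=\mathcal N(0,v)$ with $v=0.2,\ 1.2,\ 1.8,\ 2$. These pairs violate \eqref{bdd}, so \eqref{old} does not apply. Theorem~\ref{thm:KL} gives the exact exponent $\log\frac{1+v}{2\sqrt v}$, which is about $0.294$, $0.0041$, $0.043$ and $0.059$ respectively. It also shows that no MMD based test has a larger exponent than $\delta_{\mathrm{KL}}$, for any kernel or any $\mu$. Where \eqref{old} does apply, it is at most $D^2(\mu\|\pi)/128$, while the true exponent is asymptotic to $D(\mu\|\pi)/2$ as $f\to1$ uniformly.

For $s=1$ we have $a_1=\varpi/2-1$. Thus, when the Fisher information of $\nu$ is at most $L$, the best worst-case ratio to the maximum likelihood error probability is
\[
\exp\big\{(c_1+o(1))(nL)^{1/3}\big\},\qquad c_1=3\Big(\frac{\varpi-2}{4\varpi}\Big)^{2/3}\approx0.606 .
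\]
The constant does not depend on $M$, $K_1$ or $K_2$. By Theorem~\ref{thm:con}, a cost of this order is incurred near every interior point, so it is not caused by outliers that are close to $\pi$.

We have not determined the excess of $\delta_{\mathrm{KL}}$ itself, nor whether \eqref{main} remains true without \eqref{bdd}.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\medskip
\noindent The letter $C$ denotes finite constants that do not depend on $n$ and may change from line to line.

\section{Proof of Theorem 1}\label{app:1}

Two lemmas will be used repeatedly.

\begin{lemma}\label{lem:rank}
Let $S\in(0,\infty]$ be a score computed from one sequence and independent randomization, with $\E_\pi S<\infty$. The test that picks the largest score has error probability at most $(M-1)\,\E_\pi[S]\,\E_\mu[1/S]$.
\end{lemma}
\begin{proof}
An error under $\PP_i$ requires $S(Y^{(j)})/S(Y^{(i)})\ge1$ for some $j\ne i$. Apply the union bound, Markov's inequality and independence.
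\end{proof}

\begin{lemma}\label{lem:low}
Take finitely many distributions $\mu_l$ and weights $q_l>0$, and let $\bar f=\sum_lq_lf_l^{\otimes n}$. Let $Y,Y'$ be independent with law $\pi^{\otimes n}$. Every test satisfies
\[
2\sum_lq_l\,e(\delta,\pi,\mu_l)\ge\E\min\{\bar f(Y),\bar f(Y')\}.
\]
If every $\mu_l$ satisfies \eqref{bdd}, then $\kappa_n\sum_lq_l\,e(\delta,\pi,\mu_l)\ge(\E_\pi\bar f^{1/2})^2$.
\end{lemma}
\begin{proof}
Add the weighted error probabilities under $\PP_1$ and $\PP_2$. Their sum is at least
\[
\E\big[\bar f(Y^{(1)})\one\{\delta\ne1\}+\bar f(Y^{(2)})\one\{\delta\ne2\}\big],
\]
where now all $M$ sequences have law $\pi^{\otimes n}$. At least one indicator equals one, which proves the first claim.

Under \eqref{bdd}, $\bar f$ takes values in an interval $[t_0,t_1]$ with $t_1/t_0=(K_2/K_1)^n$. Let $P(t)=\PP\{\bar f(Y)>t\}$. By the Cauchy--Schwarz inequality,
\[
(\E_\pi\bar f^{1/2})^2=\Big(\sqrt{t_0}+\int_{t_0}^{t_1}\frac{P(t)}{2\sqrt t}\,dt\Big)^2\le\Big(t_0+\int_{t_0}^{t_1}P(t)^2dt\Big)\Big(1+\frac14\log\frac{t_1}{t_0}\Big).
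\]
The first factor is $\E\min\{\bar f(Y),\bar f(Y')\}$ and the second is $\kappa_n/2$.
\end{proof}

For the first claim of the theorem we may assume $\rho>0$. Let $X_l,X_l'$ be i.i.d.\ with law $\nu\,d\pi$, and let $\Sigma=\sum_{l\le n}(\log f(X_l)-\log f(X_l'))$. The summands are centered, and have finite variance because $\sqrt f\log^2f\le C(1+f)$. Lemma~\ref{lem:low} with $\bar f=f^{\otimes n}$ and Jensen's inequality give
\[
2e(\delta,\pi,\mu)\ge\rho^{2n}\,\E e^{-|\Sigma|/2}\ge\rho^{2n}e^{-C\sqrt n}.
\]
For the second claim, use Lemma~\ref{lem:low} with the same $\bar f$, and Lemma~\ref{lem:rank} with $S=\bar f^{1/2}$, for which $\E_\pi S=\E_\mu[1/S]=\rho^n$. \qed

\section{Proof of Theorem 2}\label{app:2}

Write $T=T_n$. Under $\pi$, the vector $(\pi(I_t))_t$ is Dirichlet with parameters $n_t+d_t$, where $d_t=\one\{t=T\}$. Hence
\[
\E_\pi e^{\beta n\hat D_n}=\frac{\Gamma(n+1)}{\Gamma((1-\beta)n+1)}\prod_{t=1}^T\Big(\frac{n_t}n\Big)^{\beta n_t}\frac{\Gamma((1-\beta)n_t+d_t)}{\Gamma(n_t+d_t)}.
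\]
By Stirling's formula, uniformly in $m\ge1$ and $d\in\{0,1\}$,
\[
\log\frac{\Gamma((1-\beta)m+d)}{\Gamma(m+d)}=-\beta m\log m+m\big[\beta+(1-\beta)\log(1-\beta)\big]+O_\beta(1).
\]
Since $\sum_tn_t=n$, everything cancels except $T+1$ remainders. This proves the first claim.

Next fix $N$, and let $\mu_N,\pi_N$ be the vectors of bin probabilities. Put $\rho_N=\sum_i\sqrt{\mu(A_i)/N}$. There are at most $(n+1)^N$ count vectors $x$. Each has probability at most $e^{-nD(x/n\|\mu_N)}$ under $\mu$, and likewise under $\pi$. Jensen's inequality gives $D(P\|\mu_N)+D(P\|\pi_N)\ge-2\log\rho_N$ for every probability vector $P$. Therefore
\begin{equation}\label{types}
\E_\pi e^{n\tilde D_N}\le(n+1)^N,\qquad\E_\mu e^{-n\tilde D_N}\le(n+1)^N\rho_N^{2n}.
\end{equation}
Moreover $\rho_N\to\rho$ along powers of two. This follows from martingale convergence for the bounded densities of $\mu$ and $\pi$ with respect to $(\mu+\pi)/2$.

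Suppose $\hat D_n<\infty$. Then $\hat D_n=D(\tilde P\|\pi)$, where $\tilde P$ spreads mass $n_t/n$ uniformly on $I_t$. Between consecutive cut points, the distribution function of $\tilde P$ and the empirical distribution function lie in a common interval of length $n_t/n\le2/T$. Thus $|\tilde P(A_i)-x_i/n|\le4/T$ for all $i$. Data processing and the uniform continuity of $D(\cdot\|\pi_N)$ on the simplex give $\hat D_n\ge\tilde D_N-o(1)$, uniformly in the data. This is also true when $\hat D_n=\infty$. By \eqref{types},
\[
\limsup_{n\to\infty}\frac1n\log\E_\mu e^{-n\hat D_n}\le2\log\rho_N .
\]
Now let $N\to\infty$ along powers of two. \qed

\section{Proof of Theorem 3}\label{app:3}

Lemma~\ref{lem:rank} with $S=e^{\beta n\hat D_n}$, Theorem~\ref{thm:est} and Jensen's inequality give
\[
e(\delta_{\mathrm{KL}},\pi,\mu)\le(M-1)\,e^{C_\beta T_n}\big(\E_\mu e^{-n\hat D_n}\big)^\beta .
\]
Since $T_n/n\le1/\ell_n\to0$, we get $\liminf-\frac1n\log e(\delta_{\mathrm{KL}},\pi,\mu)\ge2\beta B(\pi,\mu)$. Let $\beta\uparrow1$. Theorem~\ref{thm:ML} supplies the reverse inequality. \qed

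\section{Proof of Theorem 4}\label{app:4}

Let $Q$ be a density for which the supremum defining $R_n(\cF)$ is finite. Then $Q>0$ almost everywhere. The score $S=Q$ has $\E_\pi S=1$ and
\[
\E_\mu[1/S]=\int f^{\otimes n}/Q=\rho^{2n}\exp D_2(\nu_\mu^{\otimes n}\|Q).
\]
Lemma~\ref{lem:rank} gives the upper bound.

For a finitely supported probability vector $q$ on $\cF$, let
\[
\bar f_q=\sum_lq_l(\nu_{\mu_l}^{\otimes n})^2=\sum_lq_l\rho_l^{-2n}f_l^{\otimes n},\qquad\Phi(q,Q)=\int\bar f_q/Q .
\]
Let $\mathcal Q$ be the set of densities with values in $[(K_1/K_2)^n,(K_2/K_1)^n]$. It is convex and weakly compact in $L^2([0,1]^n)$. The function $\Phi$ is affine in $q$. On $\mathcal Q$ it is convex and norm continuous, hence weakly lower semicontinuous. Fan's minimax theorem \cite{Fan} allows minimum and supremum to be exchanged for a concave--convex function that is lower semicontinuous in the minimizing variable, when that variable ranges over a compact convex set. So
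\[
e^{R_n(\cF)}\le\min_{Q\in\mathcal Q}\sup_q\Phi(q,Q)=\sup_q\min_{Q\in\mathcal Q}\Phi(q,Q)\le\sup_q\big(\E_\pi\bar f_q^{1/2}\big)^2,
\]
where the last step takes $Q=\bar f_q^{1/2}/\E_\pi\bar f_q^{1/2}\in\mathcal Q$. By Lemma~\ref{lem:low}, the right side is at most $\kappa_n\sup_{\mu\in\cF}e^{r_n(\delta,\mu)}$ for every test $\delta$. \qed

\section{Proof of Theorem 5}\label{app:5}

We need one lemma on root Poisson variables and one on the normalization of the score. Let $X$ be Poisson with mean $\lambda$, and let $U$ be independent and uniform on $(0,1)$. The density of $2\sqrt{X+U}-2\sqrt\lambda$ is
\[
h_\lambda(z)=\frac w2\,\frac{e^{-\lambda}\lambda^x}{x!}\,\one\{w>0\},\qquad w=2\sqrt\lambda+z,\quad x=\lfloor w^2/4\rfloor .
\]

\begin{lemma}\label{lem:poi}
(i) For all $\lambda>0$ and $z\in\R$, $h_\lambda(z)\le\exp\{-(|z|/2-1)_+^2\}$.

(ii) For $\lambda\ge8$ and $|z|\le\sqrt\lambda$, $|\log(h_\lambda(z)/\phi(z))|\le C(1+|z|^3)/\sqrt\lambda$, with $C$ absolute.
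\end{lemma}
\begin{proof}
Let $d=x\log(x/\lambda)-x+\lambda$. From $\log y\le y-1$ at $y=\sqrt{\lambda/x}$ we get $d\ge(\sqrt x-\sqrt\lambda)^2$, which also holds for $x=0$. Since $x!\ge\sqrt{x+1}\,(x/e)^x$ and $w/2\le\sqrt{x+1}$, we have $h_\lambda(z)\le e^{-d}$. Finally $|\sqrt x-\sqrt\lambda|\ge|z|/2-1$. This proves (i).

In (ii), $\lambda/8\le x\le9\lambda/4$, so Stirling's formula gives $h_\lambda(z)=(2\varpi)^{-1/2}e^{-d+O(1/\lambda)}$. Write $x=\lambda(1+v)^2$. Then $2\sqrt\lambda\,v=z+O(\lambda^{-1/2})$, and Taylor's formula gives
\[
d=2\lambda v^2+O(\lambda|v|^3)=z^2/2+O\big((1+|z|^3)/\sqrt\lambda\big).\qedhere
\]
\end{proof}

Put $Q=e^{-\pen}/Z$ and $Q_0(w)=e^{-|w|_b^2/2}/Z$. Then $Q_0$ is a Gaussian density and $S_{N,k,\sigma}=Q(W)/p_0(W)$.

\begin{lemma}\label{lem:norm}
For $N\le n$, $\int Q\le C$ with $C$ absolute.
\end{lemma}
\begin{proof}
Let $t$ attain $\pen(w)$. Round its coordinates away from zero to obtain $t'\in\mathbb Z^N$ with the same support and signs. Among vectors with this support and these signs, the objective is a quadratic function that is stationary at $t$. As $b_j\le1$,
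\[
\tfrac12|w-t'|_b^2+\Lambda\|t'\|_1=\pen(w)+\tfrac12|t'-t|_b^2\le\pen(w)+\tfrac12\|t'\|_1 .
\]
Hence $Q(w)\le\sum_{t\in\mathbb Z^N}e^{-(\Lambda-1/2)\|t\|_1}Q_0(w-t)$. The right side has integral at most $(1+C/n)^N$.
\end{proof}

By Lemma~\ref{lem:norm} and \eqref{types}, $\E_\pi S\le Cn^4$. Lemma~\ref{lem:rank} then gives, for any single term $S'$ of \eqref{score},
\begin{equation}\label{oracle}
e(\delta_{\mathrm{PKL}},\pi,\mu)\le CMn^4\,\E_\mu[1/S'].
\end{equation}
For $S'=(n+1)^{-N}e^{n\tilde D_N}$, the expectation is at most $(n+1)^{2N}\rho_N^{2n}$. Let $n\to\infty$, and then $N\to\infty$ along powers of two. With Theorem~\ref{thm:ML} this proves (a).

For (b) and (c), fix $L'>0$. We claim that
\begin{equation}\label{claim}
r_n(\delta_{\mathrm{PKL}},\mu)\le(c_s+o(1))(nL')^{\frac1{2s+1}}
\end{equation}
uniformly over all $\mu\in\cF_s(L)$ with $\sum_{j>\Lambda}(\varpi j)^{2s}\theta_j^2\le L'$. Part (b) is the case $L'=L$. For (c), take any $L'>L-J_s(\mu_0)$. Each $\theta_j$ is continuous in $f$ for the uniform norm. So there are $j_0$ and $\gamma>0$ such that $\sum_{j\le j_0}(\varpi j)^{2s}\theta_j^2\ge L-L'$ on $\cF_s(L;\mu_0,\gamma)$. The claim covers this whole class once $\Lambda\ge j_0$, and (c) follows.

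To prove \eqref{claim}, choose
\begin{equation}\label{k}
k=\Big\lceil\Big(\frac{2snL'}{\varpi^{2s}a_s}\Big)^{\frac1{2s+1}}\Big\rceil,
\quad\text{so that}\quad
\frac{nL'}{(\varpi k)^{2s}}\sim\frac{ka_s}{2s},\qquad ka_s\Big(1+\frac1{2s}\Big)\sim c_s(nL')^{\frac1{2s+1}}.
\end{equation}
Let $N=\lfloor\sqrt{nk}/\Lambda^7\rfloor$ and $\sigma=\lceil ns\rceil/n$. Both $N/k$ and $n/N$ grow at least as a positive power of $n$, and $S_{N,k,\sigma}$ is a term of \eqref{score} for large $n$. All estimates below hold for large $n$, uniformly in $\mu$. By \eqref{bdd}, $g$ lies between two positive constants.

\medskip\noindent\emph{Step 1: discretization.}
Let $\Pi$ denote averaging over bins, which is the orthogonal projection onto step functions. For smooth $P$, let $P^\circ$ be the step function that agrees with $P$ at the bin midpoints. The Cauchy--Schwarz inequality on each bin gives
\begin{equation}\label{mid}
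\|P-P^\circ\|\le\|P'\|/N .
\end{equation}
For $P=\sum_{j<N}\theta_j\varphi_j$ it follows that
\[
n\|g-\Pi g\|^2\le n\|g-P^\circ\|^2\le Cn\sum_j\min\{1,j/N\}^2\theta_j^2\le CnN^{-2\min\{s,1\}}=o(k).
\]
The last step uses $N/k\to\infty$ if $s\le1$, and $n/N^2\to0$ if $s>1$.

Let $\bar g=(\Pi g^4)^{1/4}$, with value $\bar g_i$ on $A_i$, and put
\[
m_i=\sqrt{n/N}\,\bar g_i,\qquad\lambda_i=m_i^2/4\ge n/(CN).
\]
Since $\Pi$ gives the best step approximation,
\[
\|\bar g-g\|\le C\|\Pi g^4-g^4\|\le C\|(\Pi g)^4-g^4\|\le C\|\Pi g-g\|.
\]
In the same way,
\begin{equation}\label{mass}
\sum_i\lambda_i-n=n\int\big(\sqrt{\Pi\nu^2}-\Pi\nu\big)\le Cn\|\nu-\Pi\nu\|^2\le Cn\|g-\Pi g\|^2=o(k).
\end{equation}
The functions $\varphi_j^\circ$, $j<N$, are an orthonormal basis of the step functions, and $\hat m_j=\sqrt n\int\bar g\varphi_j^\circ$. Hence
\[
\sum_{j<N}(\hat m_j-\sqrt n\,\theta_j)^2=n\|\bar g-P^\circ\|^2=o(k).
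\]
For $j>\Lambda$ we have $u_j\le\min\{1,(j/k)^{2s}\}$, while $\sum_{j\le\Lambda}u_j\hat m_j^2\le|m|^2/n\le C$. The triangle inequality and \eqref{k} now give
\begin{equation}\label{energy}
\sum_ju_j\hat m_j^2\le\frac{ka_s}{2s}+o(k).
\end{equation}

\medskip\noindent\emph{Step 2: passage to Poisson counts.}
Let $p_\mu$ be the density of $W$ under $\mu$, and let $H(w)=\prod_ih_{\lambda_i}(w_i-m_i)$. Since $\sqrt{\mu(A_i)/N}=\rho\lambda_i/n$, on the support of $p_0$ we have
\[
\sqrt{p_\mu p_0}=\rho^n\,\frac{n!}{n^n}\,e^{\sum_i\lambda_i}H .
\]
By \eqref{mass} and $n!\le e\sqrt n\,(n/e)^n$,
\begin{equation}\label{poisson}
\E_\mu[1/S_{N,k,\sigma}]=\int\frac{p_\mu p_0}Q\le\rho^{2n}e^{o(k)}\int\frac{H^2}Q .
\end{equation}

\medskip\noindent\emph{Step 3: passage to Gaussian noise.}
Let $t(z)=\lfloor z\rfloor\one\{|z|>\Lambda^2\}$, applied to each coordinate. The definition of the penalty gives
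\[
Q(m+z)\ge e^{-\Lambda\|t(z)\|_1}Q_0(m+z-t(z)).
\]
Substitute $v_i=z_i-t(z_i)$. This fixes $[-\Lambda^2,\Lambda^2]$ and folds the rest of the line onto $[0,1)$. By Lemma~\ref{lem:poi}(i), for $v\in[0,1)$,
\[
\sum_{t\in\mathbb Z:\,|v+t|>\Lambda^2}h_{\lambda_i}(v+t)^2e^{\Lambda|t|}\le\phi(1)^2/n .
\]
Consequently
\begin{equation}\label{fold}
\int\frac{H^2}Q\le\int\Big(\prod_i\omega_i(v_i)\Big)F(v)\,\phi_N(v)\,dv,
\end{equation}
where
\[
F(v)=\frac{\phi_N(v)}{Q_0(m+v)},\qquad
\omega_i=\frac{h_{\lambda_i}^2}{\phi^2}\,\one_{[-\Lambda^2,\Lambda^2]}+\frac1n\one_{[0,1)} .
\]
Let $\eta=\Lambda^6\sqrt{N/n}$, so that $\Lambda\eta\to0$ and $\eta^2\ge1/n$. On $[-\Lambda^2,\Lambda^2]$, Lemma~\ref{lem:poi}(ii) gives $|h_{\lambda_i}/\phi-1|\le C\eta$, and hence
\[
\omega_i^\Lambda\le1+2\Lambda(h_{\lambda_i}/\phi-1)+C\Lambda^2\eta^2 .
\]
The linear term contributes almost nothing: since $h_{\lambda_i}$ is a probability density,
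\[
\int_{|v|\le\Lambda^2}(h_{\lambda_i}-\phi)\le\int_{|v|>\Lambda^2}\phi\le\eta^2 .
\]
Thus $\int\omega_i^\Lambda\phi\le1+C\Lambda^2\eta^2$. Apply H\"older's inequality to \eqref{fold} with exponents $\Lambda$ and $p=\Lambda/(\Lambda-1)$. As $N\Lambda\eta^2\le k/\Lambda$,
\begin{equation}\label{holder}
\log\int\frac{H^2}Q\le\frac{Ck}\Lambda+\log\|F\|_{L^p(\phi_N)} .
\end{equation}

\medskip\noindent\emph{Step 4: the Gaussian integral.}
The function $F$ factorizes in the basis $(\chi_j)$. With $d_j=1+p(1-b_j)$, completing the square gives
\[
\log\|F\|_{L^p(\phi_N)}=\sum_j\Big[-\frac12\log b_j-\frac1{2p}\log d_j+\frac{(1+p)b_j}{2d_j}\hat m_j^2\Big].
\]
Define $\Psi(u)=\log\frac{1+u}{2\sqrt u}$. We have $d_j\ge2-b_j$, $b_j/(2-b_j)=u_j$ and $-\frac12\log(b_j(2-b_j))=\Psi(u_j)$. At most $k$ of the $b_j$ differ from one. Therefore
\begin{equation}\label{gauss}
\log\|F\|_{L^p(\phi_N)}\le\sum_j\Psi(u_j)+\frac k\Lambda+p\sum_ju_j\hat m_j^2 .
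\end{equation}
The function $\Psi(x^{2\sigma})=\log\cosh(\sigma\log x)$ decreases on $(0,1]$, and $\Psi(1/n)\le\Lambda/2$. So
\[
\sum_j\Psi(u_j)\le\Lambda^2+ka_\sigma=ka_s+o(k).
\]
Combining this with \eqref{oracle}, \eqref{energy}, \eqref{poisson}, \eqref{holder} and \eqref{gauss} gives $r_n(\delta_{\mathrm{PKL}},\mu)\le ka_s(1+\frac1{2s})+o(k)$. By \eqref{k}, this is \eqref{claim}. \qed

\section{Proof of Theorem 6}\label{app:6}

Write $\cF=\cF_s(L;\mu_0,\gamma)$, $L'=L-J_s(\mu_0)$ and $g_0=2\sqrt{\nu_{\mu_0}}$. By Theorem~\ref{thm:rad}, it suffices to bound $R_n(\cF)$ from below. Take $k$ from \eqref{k}, and now let
\[
N=\lceil k\Lambda\rceil,\qquad n'=n(1-1/\Lambda).
\]
Fix $\epsilon\in(0,1)$, on which constants may depend. In this appendix, $u_j=(j/k)^{2s}$ for $\epsilon k\le j<k$, and $u_j=1$ for all other $j<N$. Set
\[
\iota_\epsilon=\int_\epsilon^1\frac{1-x^{2s}}{2(1+x^{2s})}\,dx .
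\]
Integrating $a_s=\int_0^1\Psi(x^{2s})\,dx$ by parts shows that $\iota_\epsilon<\iota_0=a_s/(2s)$.

\medskip\noindent\emph{Step 1: the prior.}
Let $\xi_j$, $j<N$, be independent centered normal variables with variances
\[
\tau_j^2=\frac{1-u_j}{2u_j(1+u_j)}\le C .
\]
These vanish unless $\epsilon k\le j<k$. Put
\[
\zeta=\frac1{\sqrt{n'}}\sum_j\xi_j\varphi_j,\qquad G=g_0+\zeta,
\]
and let $\mu_\xi$ have density $G^4/\int G^4$. There are sets $\Xi_n$ with probability tending to one on which, uniformly,
\begin{equation}\label{good}
|\xi|^2\le Ck,\qquad\sum_ju_j\xi_j^2=k\iota_\epsilon+o(k),\qquad\|\zeta\|_\infty\le C\sqrt{k\Lambda/n}.
\end{equation}
The first two statements follow from Chebyshev's inequality. For the third, $\sum_j\xi_j\varphi_j(y)$ is normal with variance at most $Ck$ at each $y$. Take a union bound on a grid of mesh $n^{-2}$, and note that the derivative is at most $Ck^2$ in absolute value when $|\xi|^2\le Ck$.

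On $\Xi_n$, $G\to g_0$ uniformly. Hence, for large $n$, $G>0$ and $2\sqrt{\nu_{\mu_\xi}}=2G/\|G\|$, where $\|G\|\to2$. By \eqref{k} and \eqref{good},
\[
\frac1{n'}\sum_j(\varpi j)^{2s}\xi_j^2=\frac{(\varpi k)^{2s}}{n'}\sum_ju_j\xi_j^2\to\frac{L'\iota_\epsilon}{\iota_0}.
\]
The cross term between $g_0$ and $\zeta$ in $J_s(\mu_\xi)$ tends to zero by the Cauchy--Schwarz inequality, since it involves only the tail $j\ge\epsilon k$ of the convergent series $J_s(\mu_0)$. Thus $J_s(\mu_\xi)\to J_s(\mu_0)+L'\iota_\epsilon/\iota_0<L$. So $\mu_\xi\in\cF$ for all $\xi\in\Xi_n$ when $n$ is large.

\medskip\noindent\emph{Step 2: passage to Poisson counts.}
For $\xi\in\Xi_n$ define
\[
m_i=\Big(n'\int_{A_i}G^2\Big)^{1/2},\qquad\lambda_i=\frac{m_i^2}4\ge\frac n{CN},\qquad H_\xi(w)=\prod_ih_{\lambda_i}(w_i-m_i).
\]
Then $H_\xi$ is the density of the dithered root counts of a Poisson$(\sum_i\lambda_i)$ number of i.i.d.\ points from $\nu_{\mu_\xi}$.

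Let $Q^{(n)}$ be any probability density on $[0,1]^n$. Draw $n$ points from it and keep the first $l$, where $l$ is uniform on $\{0,\dots,n\}$. Let $Q$ be the density of the dithered root counts of these points. It does not depend on $\xi$. On $\Omega=\{w:|w|^2\le4n\}$ the total count is at most $n$. Applying the data processing inequality for $D_2$ to each value of the total count, we obtain
\begin{equation}\label{dp}
\int_\Omega\frac{H_\xi^2}Q\le(n+1)\exp D_2(\nu_{\mu_\xi}^{\otimes n}\|Q^{(n)}).
\end{equation}

\medskip\noindent\emph{Step 3: linearization.}
Let $m_i^0=(n'\int_{A_i}g_0^2)^{1/2}$, $m^*=m^0+\sum_j\xi_j\chi_j$ and $\Delta=m-m^*$. The function $g_0$ is positive and uniformly continuous. So, on $\Xi_n$,
\[
m_i-m_i^0=\frac{n'\int_{A_i}\zeta\,(G+g_0)}{m_i+m_i^0}=\sqrt{n'N}\int_{A_i}\zeta\,(1+\psi)
\]
for a function $\psi$ with $\|\psi\|_\infty=o(1)$. Also $m_i^*-m_i^0=\sqrt{n'N}\int_{A_i}\zeta^\circ$. By \eqref{mid} and \eqref{good},
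\begin{equation}\label{lin}
|\Delta|\le\big(\|\psi\|_\infty+\varpi k/N\big)|\xi|=o(\sqrt k),\qquad
\max_i|\Delta_i|\le C\sqrt{n/N}\,\|\zeta\|_\infty\le C .
\end{equation}

\medskip\noindent\emph{Step 4: change of measure.}
Given $\xi$, let $W=m^*+z$, where the coefficients $\hat z_j$ are independent with laws $\mathcal N(u_j\xi_j,(1+u_j)/2)$. Let $V_\xi$ be the conditional density of $W$ and $V$ its marginal density. Under $V$, the coefficients of $W-m^0$ are independent centered normals with variances
\[
(1+u_j)^2\tau_j^2+\frac{1+u_j}2=\frac{1+u_j}{2u_j}.
\]
The identity
\[
\frac{(y-(1+u)\xi)^2+uy^2}{1+u}=(y-\xi)^2+u\xi^2,
\]
applied to each coefficient, gives for every $w$
\begin{equation}\label{saddle}
\frac{\phi_N(w-m^*)^2}{V_\xi(w)V(w)}=\exp\sum_j\big(\Psi(u_j)+u_j\xi_j^2\big).
\end{equation}

Unconditionally, $z$ is centered Gaussian with covariance at most the identity, since $u_j^2\tau_j^2+(1+u_j)/2\le1$. So $\max_i|z_i|\le\Lambda$ with probability tending to one. Given $\xi\in\Xi_n$, the variable $\langle z,\Delta\rangle$ has mean at most $|\xi||\Delta|=o(k)$ in absolute value, and variance at most $|\Delta|^2=o(k)$. Hence there are events $\mathcal E_n$ with $\PP(\mathcal E_n)\to1$ on which $\xi\in\Xi_n$, $\max_i|z_i-\Delta_i|\le2\Lambda$, and $\langle z,\Delta\rangle=o(k)$ uniformly.

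Note that $W-m=z-\Delta$. On $\mathcal E_n$, for large $n$, we have $W\in\Omega$, because
\[
|W|\le\sqrt{n'}\,\|G\|+2\Lambda\sqrt N\le2\sqrt{n'}+|\xi|+2\Lambda\sqrt N\le2\sqrt n .
\]
On the same event, Lemma~\ref{lem:poi}(ii) and \eqref{lin} give
\[
\log H_\xi(W)\ge\log\phi_N(z-\Delta)-CN\Lambda^3\sqrt{N/n}\ge\log\phi_N(z)-o(k).
\]
By \eqref{good} and \eqref{saddle}, it follows that on $\mathcal E_n$
\[
\frac{H_\xi(W)^2}{V_\xi(W)V(W)}\ge e^{k\Upsilon_\epsilon-o(k)},\qquad\text{where }\Upsilon_\epsilon=\int_\epsilon^1\Psi(x^{2s})\,dx+\iota_\epsilon .
\]
Consequently
\[
\sup_{\xi\in\Xi_n}\int_\Omega\frac{H_\xi^2}Q
\ge\E\Big[\one_{\mathcal E_n}\frac{H_\xi(W)^2}{V_\xi(W)Q(W)}\Big]
\ge e^{k\Upsilon_\epsilon-o(k)}\,\E\Big[\one_{\mathcal E_n}\frac{V(W)}{Q(W)}\Big]
\ge e^{k\Upsilon_\epsilon-o(k)}\,\PP(\mathcal E_n)^2 .
\]
The last step is the Cauchy--Schwarz inequality together with $\E[Q(W)/V(W)]=1$.

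The right side does not depend on $Q^{(n)}$. So \eqref{dp} yields $R_n(\cF)\ge k\Upsilon_\epsilon-o(k)$. As $\epsilon\downarrow0$, $\Upsilon_\epsilon\to a_s(1+\frac1{2s})$. The theorem now follows from \eqref{k} and Theorem~\ref{thm:rad}. \qed

\begin{thebibliography}{99}\small

\bibitem{Lai} L. Lai, H. V. Poor, Y. Xin and G. Georgiadis, ``Quickest search over multiple sequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{Li} Y. Li, S. Nitinawarat and V. V. Veeravalli, ``Universal outlier hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 4066--4082, 2014.

\bibitem{ZWH} L. Zhou, Y. Wei and A. O. Hero, ``Second-order asymptotically optimal outlier hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, pp. 3585--3607, 2022.

\bibitem{Geiger} B. C. Geiger, T. Koch, J. Mihaljevi\'c and M. Toller, ``Universal outlier hypothesis testing via mean- and median-based tests,'' arXiv:2601.00712, 2026.

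\bibitem{Bu} Y. Bu, S. Zou, Y. Liang and V. V. Veeravalli, ``Universal outlying sequence detection for continuous observations,'' arXiv:1509.07040, 2015.

\bibitem{WKV} Q. Wang, S. R. Kulkarni and S. Verd\'u, ``Divergence estimation of continuous distributions based on data-dependent partitions,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{Zou} S. Zou, Y. Liang, H. V. Poor and X. Shi, ``Nonparametric detection of anomalous data streams,'' \emph{IEEE Trans. Signal Process.}, vol. 65, pp. 5785--5797, 2017.

\bibitem{ZZ1} L. Zhu and L. Zhou, ``Exponentially consistent outlier hypothesis testing for continuous sequences,'' \emph{IEEE Trans. Inf. Theory}, 2025.

\bibitem{ZZ2} L. Zhu and L. Zhou, ``Exponentially consistent low-complexity outlier hypothesis testing for continuous sequences,'' arXiv:2601.19248, 2026.

\bibitem{WLP} W. Wang, Y. Liang and H. V. Poor, ``Nonparametric composite outlier detection,'' in \emph{Proc. Asilomar Conf. Signals, Systems and Computers}, 2016.

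\bibitem{Tus} G. Tusn\'ady, ``On asymptotically optimal tests,'' \emph{Ann. Statist.}, vol. 5, 1977.

\bibitem{ZJ} X. Zhou and S. R. Jammalamadaka, ``Bahadur efficiencies of spacings tests for goodness of fit,'' \emph{Ann. Inst. Statist. Math.}, vol. 41, pp. 541--553, 1989.

\bibitem{YC} P. Yang and B. Chen, ``Robust Kullback-Leibler divergence and universal hypothesis testing for continuous distributions,'' arXiv:1711.04238, 2017.

\bibitem{BK} M. Bell and Y. Kochman, ``On universality and training in binary hypothesis testing,'' arXiv:2004.01744, 2020.

\bibitem{FM} M. Feder and N. Merhav, ``Universal composite hypothesis testing: A competitive minimax approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.

\bibitem{Sun} R. Sundaresan, ``Guessing under source uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

\bibitem{Ari} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.

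\bibitem{Nak} B. Nakibo\u{g}lu, ``The R\'enyi capacity and center,'' arXiv:1608.02424, 2016.

\bibitem{YAV} S. Yagli, Y. Altu\u{g} and S. Verd\'u, ``Minimax R\'enyi redundancy,'' arXiv:1701.01103, 2017.

\bibitem{GG} I. J. Good and R. A. Gaskins, ``Nonparametric roughness penalties for probability densities,'' \emph{Biometrika}, vol. 58, 1971.

\bibitem{BCLZ} L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang, ``Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift,'' \emph{Ann. Statist.}, vol. 32, 2004.

\bibitem{Hub} P. J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.

\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{Pin} M. S. Pinsker, ``Optimal filtering of square-integrable signals in Gaussian noise,'' \emph{Probl. Inf. Transm.}, vol. 16, 1980.

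\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 39, 1953.

\end{thebibliography}

\end{document}
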